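\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{Barriers between local minima of the distance between the boundaries of two ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If one ellipsoid lies inside another, the problem of finding the distance between their boundaries can have many local
minima. We ask how high the barriers between these minima can be, and show that the answer depends neither on the
dimension nor on the shapes of the ellipsoids. Among any five feasible pairs of points at distance less than $r$, two can
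be joined by a feasible path along which the distance stays below $(1 + \sqrt{5}) r$. For four pairs no absolute
constant exists, and the best factor is the Kantorovich constant of the aspect ratio of the inner ellipsoid. Our main
result is that for $n$ pairs the best factor is $1 + \Theta(n^{-2})$. Equivalently, the largest number of valleys below
a level $r$ that remain separated at the level $(1 + \varepsilon) r$ has order $\varepsilon^{-1/2}$. The proof relates
the valleys to regions in a plane of multipliers and shows that these regions are in convex position.
\end{abstract}

\section{Introduction}

Distances between ellipsoids have been computed by geometric methods \cite{LinHan}, exact penalty methods
\cite{TamasyanChumakov}, elimination of variables \cite{UteshevYashina}, and generalised eigenvalue problems
\cite{Iwata}. For solid ellipsoids the problem is convex. The distance between the boundaries is a different quantity
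only when one ellipsoid lies in the interior of the other, and in that case one has to deal with local minima.

Dolgopolik \cite{Dolgopolik} applied the alternating direction method of multipliers to this nonconvex problem. He ran
the method twice, the second time from the points diametrically opposite to the first solution, and obtained a global
minimum in all his experiments. As a possible explanation he suggested that the problem has only two local minima in
every dimension, and he left a justification of this observation open.

If the inner ellipsoid shrinks to a point, then by a theorem of Mart\'inez \cite{Martinez} there is at most one local
minimiser that is not global. For two ellipsoids the available estimates grow with the dimension $d$. The Lagrange
multipliers are found from eigenvalue problems of order $4 d^2$ \cite{Iwata,Dolgopolik}. The level sets of the distance
are intersections of three quadrics, whose Betti numbers are $O(d^2)$ \cite{Lerario}, and Degtyarev, Itenberg, and
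Kharlamov \cite{DIK} showed that an intersection of three quadrics can have order $d^2$ connected components.

Such counts give a shallow dent the same weight as a deep valley. The goal of this paper is to find out \emph{how high
the barriers between the local minima can be}. Let $\mathcal{N}(C)$ be the largest number of feasible pairs at distance
less than some $r$, no two of which can be joined by a feasible path on which the distance is less than $C r$. Here the
supremum is taken over all nested ellipsoids in all dimensions, so it is not clear in advance that $\mathcal{N}(C)$ is
finite for any $C$. We prove that
\begin{equation} \label{eq:Main}
  \mathcal{N}(C) = 4 \quad \text{for } C \ge 1 + \sqrt{5}, \qquad
  \frac{c_0}{\sqrt{\varepsilon}} \le \mathcal{N}(e^{\varepsilon}) \le 6 + \frac{11}{\sqrt{\varepsilon}}
  \quad \text{for } 0 < \varepsilon \le 1,
\end{equation}
where $c_0 > 0$ is an absolute constant. We also find the exact height of the barriers that must be ignored for the
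two-minima observation to become true. Counting only those components that survive a change of level is the basic idea
of topological persistence; see \cite{Coarse} for its use in Courant and B\'ezout type estimates. To our knowledge, it
has not been applied to the distance between ellipsoids.

Section~\ref{sect:High} deals with high barriers. There we reduce the problem to one on the unit sphere and prove the
first part of \eqref{eq:Main} by short geometric arguments. Section~\ref{sect:Low} deals with low barriers. The upper
estimate in \eqref{eq:Main}, which is the main result, is proved in
Subsections~\ref{subsect:Forms}--\ref{subsect:Upper}, and the matching examples are constructed in
Subsection~\ref{subsect:Lower}.

\section{Barriers between local minima: the case of high barriers}
\label{sect:High}

Let $d \ge 2$, let $Q_1, Q_2$ be symmetric positive definite matrices, and put
$$
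  \E_i = \big\{ x \in \R^d \bigm| \langle x - z_i, Q_i (x - z_i) \rangle \le 1 \big\}, \quad i \in \{ 1, 2 \}.
$$
We assume that the ellipsoids are \emph{nested}, that is, $\E_1$ lies in the interior of $\E_2$, and consider the
problem
\begin{equation} \label{prob:Main}
  \min \: \| x_1 - x_2 \| \quad \text{subject to} \quad x_1 \in \bd \E_1, \quad x_2 \in \bd \E_2,
\end{equation}
where the norm is Euclidean. Let $L_r$ be the set of feasible pairs with $\| x_1 - x_2 \| < r$. For $0 < r \le R$ define
$$
  N(r, R) = \text{the number of connected components of } L_R \text{ that meet } L_r.
$$
Each of these components is path connected and contains a local minimiser with value less than $r$. The number
$\mathcal{N}(C)$ is the supremum of $N(r, Cr)$ over all $d$, all nested pairs, and all $r > 0$.

\subsection{Reduction to the unit sphere}

Let $S$ be the unit sphere of $\R^d$ and $h_{\E}(u) = \max_{x \in \E} \langle u, x \rangle$ be the support function of
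an ellipsoid $\E$. Put $A = Q_1^{-1/2}$, $B = Q_2^{-1/2}$, $c = z_1 - z_2$, and
$$
  g(u) = h_{\E_2}(u) - h_{\E_1}(u) = \| B u \| - \| A u \| - \langle c, u \rangle, \qquad
  W_r = \{ u \in S \mid g(u) < r \}.
$$
The ellipsoids are nested if and only if $g > 0$ on $S$. We shall use several times the elementary fact that a
continuous open surjection with connected fibres induces a bijection between connected components.

\begin{lemma} \label{lem:Reduction}
There are bijections between the components of $L_r$ and those of $W_r$ that are compatible with increasing $r$. In
particular, $N(r, R)$ is the number of components of $W_R$ that meet $W_r$.
\end{lemma}

\begin{proof}
The map $(x_1, x_2) \mapsto (x_1, (x_2 - x_1) / \| x_2 - x_1 \|)$ is a homeomorphism of the feasible set onto
$\bd \E_1 \times S$. It takes $L_r$ to $L_r' = \{ (x, w) \mid x + r w \notin \E_2 \}$. The open set
$$
  \Gamma_r = \big\{ (x, w, u) \in \bd \E_1 \times S \times S \bigm| \langle u, x + r w \rangle > h_{\E_2}(u) \big\}
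$$
projects onto both $L_r'$ and $W_r$. For fixed $(x, w)$ the admissible $u$ form the intersection of $S$ with an open
convex cone not containing the origin, which is connected. For fixed $u$ the admissible $(x, w)$ also form a connected
set, because $x$ and $w$ can be moved to the maximisers of $\langle u, \cdot \rangle$ on $\bd \E_1$ and on $S$ without
decreasing this function. Hence both projections induce bijections between components.
\end{proof}

\begin{lemma} \label{lem:Two}
For any two ellipsoids $\E, \E' \subset \R^d$ the set $\{ u \in S \mid h_{\E}(u) > h_{\E'}(u) \}$ has at most two
components.
\end{lemma}

\begin{proof}
The same argument, applied to $\{ (x, u) \in \bd \E \times S \mid \langle u, x \rangle > h_{\E'}(u) \}$, shows that
this set has as many components as $\bd \E \setminus \E'$. The latter is an affine image of
$\{ y \in S \mid f(y) < 0 \}$ for a quadratic function $f$. Suppose that there are three components, and let $y_*$ be a
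global minimiser of $f$ on $S$. For small $\delta > 0$ the function $f(y) + \delta \| y - y_* \|^2$ takes a negative
value in each of the three components and is nonnegative on their boundaries. It therefore has three local minimisers on
$S$, while $y_*$ is its only global minimiser. This is impossible, since a quadratic function on a sphere has at most one
local minimiser that is not global \cite{Martinez}.
\end{proof}

The next lemma transfers examples to higher dimensions. The \emph{aspect ratio} of an ellipsoid is the ratio of its
longest and shortest axes.

\begin{lemma} \label{lem:Padding}
Suppose that $N(r, R) \ge n$ for a nested pair in $\R^d$, and let $r \le R' < R$. Then $N(r, R') \ge n$ for a nested
pair in $\R^{d + 1}$ with the same distance between the centres and the same aspect ratio of the inner ellipsoid.
\end{lemma}

\begin{proof}
Replace $A, B, c$ by $\diag(A, a)$, $\diag(B, b)$, $(c, 0)$, where $a = \| A \|$. At a unit vector $(u, t)$ the new
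function $\widehat{g}$ satisfies
$$
  \widehat{g}(u, t) \ge g(u) - a |t|, \qquad \widehat{g}(u, t) \ge b |t| - a - \| c \|.
$$
Choose $\delta \in (0, 1)$ with $a \delta < \sqrt{1 - \delta^2} \min_S g$ and $R' + a \delta < \sqrt{1 - \delta^2} R$.
Then choose $b$ so large that $\widehat{g} \ge R'$ for $|t| \ge \delta$. Now $\widehat{g} > 0$, and the continuous map
$(u, t) \mapsto u / \| u \|$ sends $\{ \widehat{g} < R' \}$ into $W_R$. Points of $W_r \times \{ 0 \}$ that are
separated in $W_R$ are thus separated in $\{ \widehat{g} < R' \}$.
\end{proof}

\subsection{Two valleys and four valleys}

Lemma~\ref{lem:Two} can be applied in two ways: one can inflate the inner ellipsoid or translate it. We begin with the
first way, which uses the classical outer ellipsoidal estimate of a Minkowski sum (see, e.g. \cite{KurzhanskiValyi}).

\begin{theorem} \label{th:Two}
Let $\kappa$ be the aspect ratio of $\E_1$ and $K = (1 + \kappa) / (2 \sqrt{\kappa})$. Then $N(r, K r) \le 2$ for all
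$r > 0$. Conversely, for any $d \ge 2$, $\kappa > 1$, and $C \in [1, K)$ there are a concentric nested pair in $\R^d$
with this $\kappa$ and a number $r > 0$ such that $N(r, C r) \ge 4$.
\end{theorem}

\begin{proof}
Let $m$ be the geometric mean of the extreme eigenvalues of $A$. For $s > 0$ define a positive definite matrix $A_s$ by
$$
  A_s^2 = A^2 + s^2 I + s \big( m^{-1} A^2 + m I \big).
$$
If $u \in S$ and $a = \| A u \|$, then $\kappa^{-1/2} \le a / m \le \kappa^{1/2}$, so that
$2 a \le a^2 / m + m \le 2 K a$. Therefore
\begin{equation} \label{eq:Sandwich}
  \| A u \| + s \le \| A_s u \| \le \| A u \| + K s \quad \forall u \in S.
\end{equation}
Let $\E$ be the ellipsoid with support function $\langle z_1, u \rangle + \| A_r u \|$. By \eqref{eq:Sandwich} one has
$W_r \subseteq \{ u \in S \mid h_{\E}(u) > h_{\E_2}(u) \} \subseteq W_{K r}$, and the first claim follows from
Lemmas~\ref{lem:Reduction} and \ref{lem:Two}.

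For the converse take $d = 2$, $A = \diag(1, \kappa)$, $B = A_s$, and $c = 0$. Then $g \ge s$ on $S$, with equality
where $\| A u \| = m$, that is, at one point of each open quadrant. On the coordinate axes one has
$a \in \{ 1, \kappa \}$ and
$$
  g = \sqrt{a^2 + s^2 + 2 K a s} - a = K s + O(s^2) \quad \text{as } s \to 0.
$$
Hence for small $s$ and for $r$ slightly greater than $s$ there is $R > C r$ such that $W_R$ misses the axes. Thus
$N(r, R) \ge 4$, and repeated use of Lemma~\ref{lem:Padding} gives the result for all $d$.
\end{proof}

\begin{remark}
In the planar example above, add a small positive number to both off-diagonal entries of $B^2$. The minima of $g$ in the
first and third quadrants go up, and those in the other two quadrants go down. By central symmetry, the pair
diametrically opposite to a nonglobal local minimiser of \eqref{prob:Main} is then again a nonglobal local minimiser.
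Thus the restart of \cite{Dolgopolik} need not lead a descent method to the global minimum.
\end{remark}

Since $K \to \infty$ as $\kappa \to \infty$, four valleys can be separated by arbitrarily high barriers. Five cannot.

\begin{theorem} \label{th:Four}
For any nested pair and any $r > 0$ one has $N(r, (1 + \sqrt{5}) r) \le 4$. Consequently, $\mathcal{N}(C) = 4$ for all
$C \ge 1 + \sqrt{5}$.
\end{theorem}

\begin{proof}
We use the zone theorem of Jiang and Polyanskii \cite{JiangPolyanskii} in the form given in
\cite[Theorem~1.3]{OrtegaMoreno}: for any $u_1, \ldots, u_n \in S$ there is $w \in S$ with
$|\langle u_i, w \rangle| \ge \sin(\pi / 2n)$ for all $i$.

Let $u_1, \ldots, u_5 \in W_r$ and $R = (1 + \sqrt{5}) r = r / \sin(\pi / 10)$. After replacing $w$ by $-w$, if
necessary, three of the $u_i$ satisfy $R \langle u_i, w \rangle \ge r$. Put $\E = \E_1 + R w$. These three vectors
belong to the set $\{ u \in S \mid h_{\E}(u) > h_{\E_2}(u) \}$, which is contained in $W_R$. By Lemma~\ref{lem:Two} two
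of them lie in the same component of $W_R$. The second claim now follows from Theorem~\ref{th:Two}.
\end{proof}

\section{Barriers between local minima: the case of low barriers}
\label{sect:Low}

When $R / r$ is close to $1$, the arguments of the previous section no longer apply, and we pass to a plane of
multipliers. We first bound $N(r, R)$ by the number of certain regions in this plane. Then we show that these regions
are in convex position and that each of them contains a segment of definite relative length. Only a limited number of
such regions can exist. In Subsections~\ref{subsect:Forms}--\ref{subsect:Level} we assume that $d \ge 3$.

\subsection{A family of quadratic forms}
\label{subsect:Forms}

Put $D = d + 2$. For $v = (u, \xi, \eta) \in \R^d \times \R \times \R$ define
$\ell(v) = \xi + \eta + \langle c, u \rangle$ and
$$
  q_0(v) = \| B u \|^2 - \ell(v)^2, \qquad q_1(v) = \xi^2 - \| A u \|^2, \qquad
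  q_2^r(v) = \frac{\eta^2}{r^2} - \| u \|^2,
$$
$$
  M_r(\alpha, \nu) = q_0 + \alpha q_1 + \nu q_2^r.
$$
The eigenvalues of a quadratic form are denoted by $\lambda_1 \le \ldots \le \lambda_D$, and its index $\ind$ is the
number of negative ones. Let $\Delta = \{ \omega \in \R^3_+ \mid \omega_0 + \omega_1 + \omega_2 = 1 \}$, write
$q_{\omega}^r = \omega_0 q_0 + \omega_1 q_1 + \omega_2 q_2^r$, and put
$$
  \Omega_k^r = \{ \omega \in \Delta \mid \ind q_{\omega}^r \le k \}.
$$
These sets are compact and semialgebraic, and they shrink as $r$ grows. On the side $\omega_0 = 0$ the index is at least
$d \ge 3$. We identify the rest of $\Delta$ with the quadrant $\alpha, \nu \ge 0$ by setting
$\alpha = \omega_1 / \omega_0$ and $\nu = \omega_2 / \omega_0$.

Using $(u, \xi, \ell)$ and $(u, \eta, \ell)$ as coordinates, one finds that for $\alpha, \nu \ge 0$
$$
  \ind M_r(\alpha, 0) = 1 + \ind(B^2 - \alpha A^2), \qquad \ind M_r(0, \nu) = 1 + \ind(B^2 - \nu I).
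$$
Hence $\Omega_1^r$ meets each axis in a segment containing the origin, and exactly one component of $\Omega_1^r$ meets
the axes. We call the other components the \emph{islands} of level $r$. The bounded components of the complement of
$\Omega_2^r$ in the plane of $\Delta$ are called the \emph{holes} of level $r$. Islands are compact subsets of the open
quadrant, and $\lambda_2 \ge 0$ on them. Holes are open subsets of the open quadrant, with $\lambda_3 < 0$ inside and
$\lambda_3 = 0$ on the boundary. They are bounded in the coordinates $(\alpha, \nu)$, because $\Omega_2^r$ misses a
neighbourhood of the side $\omega_0 = 0$.

The following lemma rests on Agrachev's spectral sequence \cite{Agrachev,AgrachevLerario}, which was used in \cite{DIK}
to count the components of an intersection of three quadrics. We recall its construction, since we have to follow it
through three different levels.

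\begin{lemma} \label{lem:Duality}
Let $0 < r < \rho < R$. Let $m_1$ be the number of islands of level $r$ that contain an island of level $\rho$, and
$m_2$ be the number of holes of level $R$ that contain a hole of level $\rho$. Then $N(r, R) \le 2 + m_1 + m_2$.
\end{lemma}

\begin{proof}
All homology and cohomology groups have coefficients in $\mathbb{Z}_2$. Let $Z_r$ be the subset of the projective space
$\mathbb{P} = \R\mathrm{P}^{d + 1}$ on which $q_0$, $q_1$, and $q_2^r$ are all negative. The normalisation $u \in S$,
$\ell(v) > 0$ identifies $Z_r$ with the set defined by
$$
  u \in S, \quad |\xi| < \| A u \|, \quad |\eta| < r, \quad \xi + \eta + \langle c, u \rangle > \| B u \|.
$$
This set projects onto $W_r$ with convex fibres. Hence $N(r, R)$ is the rank of $H_0(Z_r) \to H_0(Z_R)$.

Put $F_r = \mathbb{P} \setminus Z_r$. By Lefschetz duality $H_0(Z_r) \cong H^{d + 1}(\mathbb{P}, F_r)$. By the exact
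sequence of the pair, $H^d(F_r)$ is mapped onto the kernel of $H_0(Z_r) \to H_0(\mathbb{P})$. These maps commute with
inclusions, and therefore
\begin{equation} \label{eq:Rank}
  N(r, R) \le 1 + \operatorname{rank}\big( H^d(F_r) \to H^d(F_R) \big).
\end{equation}

Consider the compact semialgebraic set
$G_r = \{ (\omega, [v]) \in \Delta \times \mathbb{P} \mid q_{\omega}^r(v) \ge 0 \}$. It projects onto $F_r$ with convex
fibres, so $H^*(G_r) \cong H^*(F_r)$ by the Vietoris--Begle theorem. The fibre of the other projection
$\pi \colon G_r \to \Delta$ over $\omega$ deformation retracts onto a projective subspace of dimension
$d + 1 - \ind q_{\omega}^r$. Thus $H^j(\mathbb{P})$ is mapped onto the $j$-th cohomology group of each fibre, and the
sheaf $R^j \pi_* \mathbb{Z}_2$ is the constant sheaf on the closed set $\Omega_{d + 1 - j}^r$, extended by zero. The
Leray spectral sequence of $\pi$ has $E_2^{ij} = H^i(\Omega^r_{d + 1 - j})$. These groups vanish for $i \ge 2$, since
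the sets are planar. We obtain an exact sequence
$$
  0 \to H^1(\Omega_2^r) \to H^d(F_r) \to H^0(\Omega_1^r) \to 0,
$$
which is natural with respect to the inclusions $G_R \subseteq G_{\rho} \subseteq G_r$.

The map $H^0(\Omega_1^r) \to H^0(\Omega_1^{\rho})$ has rank $1 + m_1$. By Alexander duality in the plane, the map
$H^1(\Omega_2^{\rho}) \to H^1(\Omega_2^R)$ has rank $m_2$. Consequently, a subspace of $H^d(F_r)$ of codimension at most
$1 + m_1$ is mapped into $H^1(\Omega_2^{\rho}) \subseteq H^d(F_{\rho})$, and its image in $H^d(F_R)$ has dimension at
most $m_2$. So the rank in \eqref{eq:Rank} is at most $1 + m_1 + m_2$.
\end{proof}

\subsection{Convex position of islands and holes}

We next intersect the curve $\det M_r = 0$ with an auxiliary conic and count the intersection points. This is a
classical device for restricting the positions of ovals of real algebraic curves (see, e.g. \cite{Viro}).

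\begin{lemma} \label{lem:Concave}
Let $p_i = (\alpha_i, \nu_i)$, $1 \le i \le 4$, lie in four different islands of level $r$, or in four different holes
of level $r$. Then the $\nu_i$ are distinct, and the function $\nu_i \mapsto \alpha_i$ is strictly concave.
\end{lemma}

\begin{proof}
For islands, put $j = 2$ and let $V_i$ be disjoint bounded open neighbourhoods of the islands with $\lambda_2 < 0$ on
$\bd V_i$. For holes, put $j = 3$ and let $V_i$ be the holes themselves. After adding a small positive multiple of
$\| v \|^2$ to $q_0$, we have in both cases:
\begin{equation} \label{eq:Walls}
  \lambda_j \text{ has one strict sign at all } p_i \text{ and the opposite strict sign on all } \bd V_i.
\end{equation}
This property survives small changes of the forms and of the points $p_i$. By subtracting a small multiple of $\eta^2$
from $q_1$, we may also assume that $q_1$ is nondegenerate with index $D - 1$.

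It suffices to prove that every generic quadruple near $(p_1, \ldots, p_4)$ lies on the graph of a concave function of
$\nu$. Indeed, if two of the $\nu_i$ coincided, we could move the other two points off this value of $\nu$ and then give
the segment between the first two an arbitrarily large slope of either sign. One of the signs would violate concavity.
Similarly, three collinear points could be perturbed so as to violate concavity.

Assume therefore that the $\nu_i$ are distinct, no three points are collinear, and the points do not lie on the graph of
a quadratic polynomial in $\nu$. By the last condition there is $\nu_0$ for which the third divided difference of the
values $\alpha_i (\nu_i - \nu_0)$ vanishes. As no three points are collinear, $\nu_0$ differs from all $\nu_i$, and the
points lie on a hyperbola
$$
  \alpha = \psi(\nu) = \beta_0 + \beta_1 \nu + \frac{\beta_2}{\nu - \nu_0}, \qquad \beta_2 \ne 0.
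$$
After a small change of $q_2^r$, the form $\beta_1 q_1 + q_2^r$ is nondegenerate. The matrix of
$(\nu - \nu_0) M_r(\psi(\nu), \nu)$ is quadratic in $\nu$, so its determinant is a nonzero polynomial of degree at most
$2D$. The corank at a root does not exceed the multiplicity of the root. Hence $\lambda_1, \ldots, \lambda_D$ have
altogether at most $2D$ zeros on the hyperbola.

On the convex branch $\psi \to + \infty$ at the pole, so the index near the pole is $D - 1$. Let $k$ be the index at the
other end of this branch. On the concave branch the index is $1$ near the pole and $D - k$ at the other end. By
\eqref{eq:Walls}, each $p_i$ lies on an open arc of the hyperbola in $V_i$ with endpoints in $\bd V_i$, and each of
these four disjoint arcs contains two zeros of $\lambda_j$. This gives $8$ zeros.

On the concave branch each of $\lambda_2, \ldots, \lambda_{D - k}$ has opposite signs at the two ends. This gives at
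least $D - k - 1$ further zeros, because $\lambda_j$ has equal signs at the endpoints of each of the four arcs.

Suppose that some $p_i$ lies on the convex branch. The eigenvalues $\lambda_3, \ldots, \lambda_D$ are positive at $p_i$
if $j = 2$, and at the endpoints of all the arcs if $j = 3$. Move from $p_i$ (if $j = 2$) or from the two outermost
endpoints on this branch (if $j = 3$) to the two ends of the branch. We meet at least $D - 3$ further zeros on the way to
the pole, and at least $k - 2$ on the way to the other end. The total is at least
$$
  8 + (D - k - 1) + (D - 3) + (k - 2) = 2D + 2,
$$
which is impossible. Thus all four points lie on the concave branch.
\end{proof}

\subsection{Change of the level}
\label{subsect:Level}

We need a standard consequence of first order perturbation theory \cite[Chapter~II]{Kato}. Let $M(t)$ be a smooth family
of quadratic forms such that $M'(t)$ is positive definite on $\ker M(t)$ for all $t$ in an interval. If
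$\lambda_j(t_0) = 0$, then $\lambda_j(t)$ has the sign of $t - t_0$ near $t_0$, and hence on the whole interval. In
particular, $\ind M(t)$ is nonincreasing. We refer to this as the \emph{crossing rule}. Note also that positive
definiteness on the kernel is an open condition, since a limit of unit kernel vectors is a unit kernel vector.

Let $\alpha, \nu > 0$. The kernel of $M_r(\alpha, \nu)$ is given by
\begin{equation} \label{eq:Kernel}
  (B^2 - \alpha A^2 - \nu I) u = \ell(v) c, \qquad \alpha \xi = \ell(v), \qquad \nu \eta = r^2 \ell(v).
\end{equation}
If $v \ne 0$ is in the kernel and $\ell(v) = 0$, then $\xi = \eta = 0$, so that $q_1(v) < 0$ and $q_2^r(v) < 0$. If
$\ell(v) = 1$, we put $x = \alpha A u$ and $y = \nu u / r$, and obtain
\begin{equation} \label{eq:Values}
  q_1(v) = \frac{1 - \| x \|^2}{\alpha^2}, \qquad q_2^r(v) = \frac{r^2 (1 - \| y \|^2)}{\nu^2}, \qquad
  \langle c, u \rangle + \frac{1}{\alpha} + \frac{r^2}{\nu} = 1.
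\end{equation}
Let $v_*$ be a kernel vector of $M_{r_*}(\alpha_*, \nu_*)$ with $\ell(v_*) = 1$, and define $x_*, y_*$ in the same way.
Multiply the first equation in \eqref{eq:Kernel} by $u_*$, multiply its counterpart for $v_*$ by $u$, and subtract. This
yields
$$
  (\alpha - \alpha_*) \langle A u, A u_* \rangle + (\nu - \nu_*) \langle u, u_* \rangle = \langle c, u - u_* \rangle,
$$
which by \eqref{eq:Values} is the same as
\begin{equation} \label{eq:Identity}
  \Big( \frac{1}{\alpha_*} - \frac{1}{\alpha} \Big) \big( 1 - \langle x, x_* \rangle \big)
  = \frac{r^2}{\nu} - \frac{r_*^2}{\nu_*} - \Big( \frac{1}{\nu} - \frac{1}{\nu_*} \Big) r r_* \langle y, y_* \rangle.
\end{equation}

We call a point $(\alpha, \nu)$ of the open quadrant an \emph{anchor} of level $r$ if $M_r(\alpha, \nu)$ has a kernel
vector with $\ell(v) = 1$, $\| x \| \le 1$, and $\| y \| \le 1$.

\begin{lemma} \label{lem:Anchors}
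The closure of every island and of every hole of level $r$ contains an anchor of level $r$. No two anchors
$(\alpha, \nu)$ and $(\alpha_*, \nu_*)$ of the same level satisfy both $\alpha > \alpha_*$ and $\nu > \nu_*$.
\end{lemma}

\begin{proof}
Suppose that a point $p$ of the open quadrant is not an anchor. We claim that $\mu_1 q_1 + \mu_2 q_2^r$ is negative
definite on $\ker M_r(p)$ for some nonzero $\mu \in \R^2_+$. On kernel vectors with $\ell = 0$ every such $\mu$ will do.
On the affine space $\ker M_r(p) \cap \{ \ell = 1 \}$, if it is nonempty, the functions $-q_1$ and $-q_2^r$ are convex
and coercive, and their maximum is positive by \eqref{eq:Values}. By the minimax theorem some convex combination of them
is positive on this space, which proves the claim. By the crossing rule, $\ind M_r$ is nondecreasing in the direction
$\mu$ throughout a neighbourhood of $p$.

Let $p$ minimise $\alpha \nu$ on an island. If $p$ were not an anchor, then $p - t \mu$ would belong to the island for
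small $t > 0$, contrary to minimality. Let $p$ maximise $\alpha \nu$ on the closure of a hole $H$. If $p$ were not an
anchor, then for a fixed small $t > 0$ we would have $p' + t \mu \in H$ for all $p' \in H$ close to $p$. This would give
$p + t \mu \in \cl H$, contrary to maximality.

For $r = r_*$ identity \eqref{eq:Identity} becomes
$$
  \Big( \frac{1}{\alpha_*} - \frac{1}{\alpha} \Big) \big( 1 - \langle x, x_* \rangle \big)
  + r^2 \Big( \frac{1}{\nu_*} - \frac{1}{\nu} \Big) \big( 1 - \langle y, y_* \rangle \big) = 0.
$$
For two anchors with $\alpha > \alpha_*$ and $\nu > \nu_*$ this forces $x = x_* \ne 0$ and $y = y_*$. Then
$u = k u_*$ with $k = \alpha_* / \alpha = \nu_* / \nu < 1$. But the last equality in \eqref{eq:Values}, written for both
anchors, gives $k = 1$.
\end{proof}

An anchor $(\alpha_*, \nu_*)$ determines a motion of the parameters that cannot increase the index. It is the
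contraction of the plane towards the point $(\alpha_*, 0)$, combined with a decrease of the level:
\begin{equation} \label{eq:Flow}
  \dot{\alpha} = - (\alpha - \alpha_*), \qquad \dot{\nu} = - \nu, \qquad \dot{r} = - 3 r.
\end{equation}
This choice of the centre is what makes the final estimate independent of the shapes of the ellipsoids.

\begin{lemma} \label{lem:Flow}
Let $(\alpha_*, \nu_*)$ be an anchor of level $r_*$. If $\alpha \ge \alpha_*$, $0 < \nu \le 2 \nu_*$, and
$r_*^2 < 3 r^2$, then the derivative $\dot{M}$ of $M_r(\alpha, \nu)$ along \eqref{eq:Flow} is positive definite on
$\ker M_r(\alpha, \nu)$.
\end{lemma}

\begin{proof}
One has $\dot{M} = - (\alpha - \alpha_*) q_1 - \nu q_2^r + 6 \nu \eta^2 / r^2$. This is positive on nonzero kernel
vectors with $\ell(v) = 0$. If $\ell(v) = 1$, then by \eqref{eq:Kernel} and \eqref{eq:Values}
$$
  \dot{M}(v) = \frac{\alpha_*}{\alpha} \Big( \frac{1}{\alpha_*} - \frac{1}{\alpha} \Big) \big( \| x \|^2 - 1 \big)
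  + \frac{r^2}{\nu} \big( \| y \|^2 + 5 \big).
$$
From $\| x - x_* \|^2 \ge 0$ and $\| x_* \| \le 1$ we get $\| x \|^2 - 1 \ge - 2 (1 - \langle x, x_* \rangle)$. Since
$|1 - \nu / \nu_*| \le 1$ and $\| y_* \| \le 1$, the right-hand side of \eqref{eq:Identity} is at most
$(r^2 / \nu) (1 + r_* \| y \| / r)$. As $\alpha_* / \alpha \le 1$, it follows that
\[
  \dot{M}(v) \ge \frac{r^2}{\nu} \Big( \| y \|^2 - 2 \frac{r_*}{r} \| y \| + 3 \Big)
  \ge \frac{3 r^2 - r_*^2}{\nu} > 0. \qedhere
\]
\end{proof}

\subsection{The upper estimate}
\label{subsect:Upper}

We can now prove the main result.

\begin{theorem} \label{th:Upper}
For any nested pair of ellipsoids in $\R^d$, $d \ge 2$, any $r > 0$, and any $\varepsilon \in (0, 1]$ one has
$$
  N(r, e^{\varepsilon} r) \le 6 + \frac{11}{\sqrt{\varepsilon}}.
$$
\end{theorem}

\begin{proof}
The case $d = 2$ follows from the case $d = 3$ by Lemma~\ref{lem:Padding} and the continuity of the bound in
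$\varepsilon$. Let $d \ge 3$, and put $\theta = \varepsilon / 6$, $\rho = e^{3 \theta} r$, and $R = e^{6 \theta} r$. By
Lemma~\ref{lem:Duality} it is enough to show that both $m = m_1$ and $m = m_2$ satisfy
\begin{equation} \label{eq:Count}
  m \le 2 + \big( \sqrt{2} \pi / \theta \big)^{1/2},
\end{equation}
because $2 (6 \sqrt{2} \pi)^{1/2} < 11$. We may assume that $m \ge 4$.

Let $U_1, \ldots, U_m$ be the islands of level $r$ counted by $m_1$, or the holes of level $R$ counted by $m_2$. Let
$U_i' \subseteq U_i$ be an island or a hole of level $\rho$, respectively, and choose an anchor $p_i \in \cl U_i'$ of
level $\rho$. Among the $p_i$ with the largest $\nu$, let $(\alpha_*, \nu_*)$ be one with the smallest $\alpha$. By
Lemma~\ref{lem:Anchors} all $p_i$ satisfy $\alpha \ge \alpha_*$ and $\nu \le \nu_*$. Put $O = (\alpha_*, 0)$. The
solution of \eqref{eq:Flow} starting at $p_i$ and level $\rho$ is
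$$
  p_i(t) = O + e^{-t} (p_i - O), \qquad \rho(t) = e^{-3t} \rho.
$$
Since $e^{\theta} < 2$ and $e^{6 \theta} < 3$, Lemma~\ref{lem:Flow} shows that the crossing rule applies to
$M_{\rho(t)}(p_i(t))$ for $|t| \le \theta$.

For islands and $0 \le t \le \theta$ we get $\ind M_r(p_i(t)) \le \ind M_{\rho(t)}(p_i(t)) \le 1$, and hence
$p_i(t) \in U_i$.

For holes, consider $- \theta \le t < 0$. By openness, the crossing rule also applies to the solutions starting at points
of $U_i'$ close to $p_i$. Along these solutions $\ind M_R \ge \ind M_{\rho(t)} \ge 3$, so they stay in $U_i$. Therefore
$p_i(t) \in \cl U_i$. Moreover, $\lambda_3(M_{\rho}(p_i)) \le 0$, and the crossing rule gives
$\lambda_3(M_R(p_i(t))) \le \lambda_3(M_{\rho(t)}(p_i(t))) < 0$. Thus $p_i(t) \notin \bd U_i$, and again
$p_i(t) \in U_i$.

Put $P_i = p_i$ for islands and $P_i = p_i(- \theta)$ for holes. In both cases
\begin{equation} \label{eq:Segments}
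  O + e^{-t} (P_i - O) \in U_i \quad \text{for } 0 \le t < \theta.
\end{equation}
By Lemma~\ref{lem:Concave} the projections of the sets $U_i$ onto the $\nu$-axis are disjoint intervals. Number them in
increasing order. The points $P_i$ then form a strictly concave chain. By Lemma~\ref{lem:Anchors} their
$\alpha$-coordinates are nonincreasing, and the last one equals $\alpha_*$. The first one is greater than $\alpha_*$,
since the points are not collinear. Move the origin to $O$ and rescale the two axes so that $P_m = (0, 1)$ and the first
coordinate of $P_1$ is $1$. The chain now lies in the unit square and is monotone in both coordinates. If
$l_i = \| P_i - P_{i - 1} \|$ and $\varphi_i$ is the angle through which the chain turns at $P_i$, then
$\sum l_i \le 2$ and $\sum \varphi_i \le \pi / 2$.

Fix $1 < i < m$ and write the line through $P_{i - 1}$ and $P_{i + 1}$ as $\langle w, p \rangle = h$, where
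$w \in \R^2_+$ is a unit vector. By concavity $\langle w, P_1 \rangle \le h$ and $\langle w, P_m \rangle \le h$, so
$h \ge \max\{ w_1, w_2 \} \ge 1 / \sqrt{2}$. By \eqref{eq:Segments}, Lemma~\ref{lem:Concave} also applies with $P_i$
replaced by $e^{-t} P_i$, which gives $e^{-t} \langle w, P_i \rangle > h$ for $0 \le t < \theta$. The distance from
$P_i$ to the line is therefore at least $(e^{\theta} - 1) h \ge \theta / \sqrt{2}$. On the other hand, it is at most
$l_i \varphi_i$. By the Cauchy--Schwarz inequality
$$
  (m - 2) \big( \theta / \sqrt{2} \big)^{1/2} \le \sum_{i = 2}^{m - 1} \sqrt{l_i \varphi_i} \le \sqrt{\pi},
$$
which is \eqref{eq:Count}.
\end{proof}

\begin{remark}
Theorem~\ref{th:Upper} can be restated as follows. Among any $n \ge 18$ feasible pairs at distance less than $r$, two
can be joined by a feasible path on which the distance is less than $r \exp(121 / (n - 7)^2)$. The pairs need not be
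local minimisers, and no nondegeneracy assumption is required.
\end{remark}

\subsection{Examples with many low barriers}
\label{subsect:Lower}

The order of the estimate cannot be improved, even for ellipsoids with parallel axes and bounded aspect ratios.

\begin{theorem} \label{th:Lower}
There is $\sigma > 0$ with the following property. For every $n \ge 1$ there is a nested pair in $\R^{n + 1}$, with
parallel axes and aspect ratios less than $5$, such that $N(r, 1 + \sigma / n^2) \ge n$ whenever
$1 < r \le 1 + \sigma / n^2$. Consequently, $\mathcal{N}(e^{\varepsilon}) \ge c_0 / \sqrt{\varepsilon}$ for all
$\varepsilon \in (0, 1]$ and some $c_0 > 0$.
\end{theorem}

\begin{proof}
For $s \in [3/2, 3]$, $a \in [16, 17]$, and $\gamma \ge 0$ define
$$
  \phi(s, a) = \frac{(s + 1)^2 (a - 1) - 2 \gamma (s + 1) \sqrt{(a - s^2)(a - 1)} + (\gamma^2 - 9/2)(a - s^2)}{s^2 - 1}
$$
and $\Phi(a) = \max_s \phi(s, a)$. For $\gamma = 0$ one has $\phi(s, 16) = 27 - \frac{15}{2} (s - 2)^2 / (s^2 - 1)$. By
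continuity we can fix $\gamma \in (0, 1/5]$ and $\delta \in (0, 1]$ such that
\begin{equation} \label{eq:Margins}
  26 \le \Phi(a) \le 28, \qquad \max\{ \phi(3/2, a), \phi(3, a) \} \le \Phi(a) - \tfrac{1}{2}
  \qquad \forall a \in [16, 16 + \delta].
\end{equation}
Since $\gamma > 0$, there is $\mu > 0$ such that
$$
  \frac{\partial^2 \phi}{\partial a^2} = \frac{\gamma (s + 1)(s^2 - 1)}{2 \big( (a - s^2)(a - 1) \big)^{3/2}} \ge 2 \mu
$$
for all $s$ and $a$. Hence $\Phi(a) - \mu a^2$ is convex. The numbers $\gamma$, $\delta$, and $\mu$ do not depend on
$n$.

Put $a_j = 16 + j \delta / n$ for $1 \le j \le n$, and
$$
  A^2 = \diag(1, a_1, \ldots, a_n), \quad B^2 = \diag\big( 9/2, \Phi(a_1), \ldots, \Phi(a_n) \big), \quad
  c = (- \gamma, 0, \ldots, 0).
$$
The matrix $B^2 - \frac{3}{2} A^2$ is positive definite, so $g \ge \sqrt{3/2} - 1 - \gamma > 0$ on $S$, and the
ellipsoids are nested.

Write $u = (z, w) \in \R \times \R^n$ and $s = \| A u \|$, and let $T$ be the compact set of unit vectors with $z \ge 0$
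and $3/2 \le s \le 3$. On $T$ one has $z > 0$ and $w \ne 0$. Introduce the weights $t_j = w_j^2 / \| w \|^2$ and the
averages $a(u) = \sum t_j a_j$ and $b(u) = \sum t_j \Phi(a_j)$. Then
$$
  z^2 = \frac{a(u) - s^2}{a(u) - 1}, \qquad \| w \|^2 = \frac{s^2 - 1}{a(u) - 1}, \qquad
  \| B u \|^2 = \tfrac{9}{2} z^2 + b(u) \| w \|^2,
$$
and the definition of $\phi$ gives $\| w \|^2 \phi(s, a(u)) = (s + 1 - \gamma z)^2 - \frac{9}{2} z^2$. Therefore
\begin{equation} \label{eq:Gap}
  g(u) - 1 = \frac{\| w \|^2}{\| B u \| + s + 1 - \gamma z} \Big( b(u) - \phi(s, a(u)) \Big) \quad \forall u \in T.
\end{equation}
The fraction is at least $1/128$, since its numerator is at least $5/64$ and its denominator lies in $(0, 10)$. By
Jensen's inequality
\begin{equation} \label{eq:Jensen}
  b(u) \ge \Phi(a(u)) + \mu \sum_{j = 1}^n t_j \big( a_j - a(u) \big)^2.
\end{equation}

Consider the disjoint open subsets
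$$
  T_j = \big\{ u \in T \bigm| 3/2 < s < 3, \ |a(u) - a_j| < \delta / (2n) \big\}
$$
of $S$. At a boundary point of $T_j$ either $s \in \{ 3/2, 3 \}$, or $|a(u) - a_k| \ge \delta / (2n)$ for all $k$. By
\eqref{eq:Margins}--\eqref{eq:Jensen}, in both cases $g(u) \ge 1 + \sigma / n^2$, where
$\sigma = \min\{ 1/2, \mu \delta^2 / 4 \} / 128$. On the other hand, $T_j$ contains a point with $g(u) = 1$: take
$t_j = 1$ and let $s$ maximise $\phi(\cdot, a_j)$. These $n$ points lie in different components of
$W_{1 + \sigma / n^2}$, which proves the first claim.

Given $\varepsilon \in (0, 1]$, let $n$ be the integer part of $\sqrt{\sigma / (2 \varepsilon)}$. If $n \ge 1$, then
$1 + \sigma / n^2 \ge 1 + 2 \varepsilon > e^{\varepsilon}$, and so $\mathcal{N}(e^{\varepsilon}) \ge n$. As
$\mathcal{N} \ge 1$ in any case, one can take $c_0 = \sqrt{\sigma / 8}$.
\end{proof}

\section{Conclusions}

The number of local minima of the distance between the boundaries of nested ellipsoids is unbounded, but the number of
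well separated valleys below any given level is bounded independently of the dimension and of the ellipsoids. It is at
most of order $\varepsilon^{-1/2}$ for barriers of relative height $\varepsilon$, and at most four once the level is
raised by the factor $1 + \sqrt{5}$. Both the order and the number four are optimal. The two-minima picture proposed in
\cite{Dolgopolik} is correct up to the factor $(1 + \kappa) / (2 \sqrt{\kappa})$, which is optimal as well. These
results describe the problem itself and do not assert the convergence of any particular method. We do not know the least
$C$ for which $\mathcal{N}(C) = 4$, or the best constant in Theorem~\ref{th:Upper}.

\end{document}
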